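# The Disks Worst Approximated by Circumscribed Polygons Are Asymptotically Hypotrochoids

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines, asymptotically as $n\to\infty$, the plane convex disks whose least-area circumscribed $n$-gon is largest relative to the disk. After an affine transformation, their deviation from a circle agrees with that of a hypotrochoid, to leading order in the $H^1$ norm. The hypotrochoid has about $1.4303\,n$ lobes and lies at the threshold of convexity.

For centrally symmetric disks and $n=6$, the question is Reinhardt's packing problem, whose answer is the smoothed octagon. For general $n$ it goes back to L. Fejes Tóth. We prove that the worst area ratio is
$$
\frac n\pi\tan\frac\pi n+\frac{\pi^4(1-d_n^2)}{2x_1^2\,n^4}+o(n^{-4}),
$$
where $x_1$ is the least positive root of $\tan x=x$ and $d_n$ is the distance from $nx_1/\pi$ to the nearest integer. For centrally symmetric disks, we obtain the corresponding results along a set of $n$ of density $0.7$. We also prove, for every $n\ge3$, that every worst disk has a straight edge.

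## 1. Introduction

Reinhardt's problem is one case of a question about approximation by circumscribed polygons. This article answers that question asymptotically as the number of sides grows, and it extends one part of Mahler's description of the solution to every number of sides.

### 1.1 Fejes Tóth's Problem

A *convex disk* is a compact convex subset of $\mathbb R^2$ with nonempty interior. A *critical $n$-gon* of a convex disk $K$ is a convex polygon $P\supseteq K$ of least area among those with at most $n$ sides. Set
$$
R_n(K)=\frac{\operatorname{area}(P)}{\operatorname{area}(K)}.
$$
This ratio is continuous and affine invariant. It therefore attains a maximum $R_n$ over all convex disks, and a maximum $R_n^{\rm sym}$ over centrally symmetric ones. We call a maximizer a *worst disk* in its class. The problem is to find the maxima and the worst disks.

Throughout, we write
$$
\alpha=\frac\pi n,\qquad \lambda_n=\frac{\tan\alpha}{\alpha}=1+\frac{\alpha^2}{3}+\frac{2\alpha^4}{15}+O(\alpha^6).
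$$
The number $\lambda_n$ is the ratio for an ellipse.

### 1.2 History of the Problem

For inscribed polygons, Sas proved in 1939 that the ellipse is worst for every $n$ [18]. Much less is known about circumscribed polygons. Gross showed that $R_3=2$, attained by the parallelogram, and W. Kuperberg conjectured that $R_4=3/\sqrt5$; see [4, 5, 11]. Fejes Tóth [3] proved that $R_n\le\lambda_{n-2}$ for $n\ge5$. Ismailescu's bound $R_n\le\sec\alpha$ improves this for $n\le11$ [12]. For large $n$, these results leave a gap of order $n^{-3}$ above $\lambda_n$.

For a fixed smooth disk, expansions of $R_n(K)$ are known [13, 15], and their leading term is largest for ellipses. They are not uniform in $K$. In particular, they do not describe disks whose curvature oscillates on the scale $1/n$.

The number $1/R_6^{\rm sym}$ is the least possible greatest packing density of a centrally symmetric convex disk. Reinhardt [17] and Mahler [14] conjectured that the smoothed octagon attains it. Hales and Vajjha [9] proved by optimal control that the worst disk is a smoothed polygon. The full conjecture was proved in 2026 by Xue [19], who also reports independent proofs by Vu-Le and by Schmutz.

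In an appendix, Hales and Vajjha point out an eight-lobed hypotrochoid that resembles the smoothed octagon, and they ask for a control problem optimized by a hypotrochoid. We find that hypotrochoids describe the optimizers, in the limit, when the hexagon is replaced by an $n$-gon.

### 1.3 Summary

Let
$$
x_1=4.4934\ldots<x_2=7.7252\ldots<\cdots
$$
be the positive roots of $\tan x=x$, so that $x_1/\pi=1.43029\ldots$. Put $d_n=\operatorname{dist}(nx_1/\pi,\mathbb Z)$. The first two theorems are the main results.

**Theorem A (the worst ratio).** *As $n\to\infty$,*
$$
R_n=\lambda_n+\frac{1-d_n^2}{2x_1^2}\,\alpha^4+o(\alpha^4).
$$

The number $x_1/\pi$ is irrational (Section 4.1). Thus $n^4(R_n-\lambda_n)$ does not converge. Its limit points fill the interval
$$
\left[\frac{3\pi^4}{8x_1^2},\ \frac{\pi^4}{2x_1^2}\right]=[1.809\ldots,\ 2.412\ldots].
$$

**Theorem B (the worst disks).** *Let $K_n$ be convex disks with $R_n(K_n)=R_n-o(n^{-4})$. There are integers $k=k(n)$ with $|k-nx_1/\pi|=d_n+o(1)$, and affine images of the $K_n$ whose radial functions $\rho_n$ satisfy*
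$$
\left\|\rho_n(\theta)-1-k^{-2}\cos k\theta\right\|_{H^1}=o(1/n).
$$

Here $\|f\|_{H^1}^2=\int_0^{2\pi}(f^2+f'^2)$. The term $k^{-2}\cos k\theta$ has norm of order $1/n$, so it is the leading deviation from the circle. The hypotrochoid
$$
t\longmapsto e^{it}+(k-1)^{-2}e^{-i(k-1)t}
$$
has radial function $1+k^{-2}\cos k\theta$ up to $O(k^{-2})$ in $H^1$, and it can be substituted in the theorem. Its curvature is a positive multiple of $1+\cos kt$, so it is just barely convex.

In the symmetric class the number of lobes is even, and the later roots can compete with $x_1$. Put
$$
d_n^{\rm sym}=\operatorname{dist}(nx_1/\pi,2\mathbb Z),\qquad
w_n=\max_{j\ge1}\frac{1-\operatorname{dist}(nx_j/\pi,2\mathbb Z)^2}{x_j^2}.
$$

**Theorem C (centrally symmetric disks).** *Along the integers $n$ with $d_n^{\rm sym}\le0.7$, Theorems A and B hold for centrally symmetric disks, with $R_n^{\rm sym}$ and $d_n^{\rm sym}$ in place of $R_n$ and $d_n$, and with $k$ even. Along all integers $n$,*
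$$
\tfrac12w_n-o(1)\le\frac{R_n^{\rm sym}-\lambda_n}{\alpha^4}\le\tfrac23w_n+o(1).
$$
*If the $x_j$ are linearly independent over $\mathbb Q$, then $\frac23$ can be replaced by $\frac12$.*

The condition $d_n^{\rm sym}\le0.7$ has density $0.7$, among all $n$ and among even $n$. We do not prove the linear independence, and no other statement depends on it.

The last theorem holds for each $n$. It shows that the hypotrochoid is only a limiting shape.

**Theorem D (straight edges).** *For every $n\ge3$, the boundary of every worst disk, in either class, contains a line segment.*

The roots of $\tan x=x$ enter as follows. The boundary of a disk satisfies Hill's equation $\gamma''=-q\gamma$, where $q\ge0$ is a curvature. The area between a short arc and its end tangents is, to leading order, half the second moment of $q$ about its centroid. A worst disk must keep this centroid near the middle of every arc of parameter length $2\alpha$. The mode $e^{ikt}$ has vanishing first moment on all such arcs exactly when $\tan k\alpha=k\alpha$.

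Section 2 sets up the state equation and the cost. Section 3 constructs the disks that give the lower bounds. Section 4 uses the transcendence of $x_1$ to show that positivity of $q$ favors a single frequency. Section 5 proves compactness for nearly worst disks. Theorems A, B and C are proved in Section 6, and Theorem D in Section 7.

## 2. The State Equation and the Cost

A convex disk is called *smooth* if its boundary is $C^\infty$ with positive curvature. For a $2\pi$-periodic function $f$, we write $\langle f\rangle$ for its mean and $f_k=\langle fe^{-ikt}\rangle$ for its Fourier coefficients. The letter $C$ denotes absolute constants, and subscripts on $C$ indicate dependence.

### 2.1 Hill's Equation

Let $K$ be a smooth disk of area $\pi$, with the origin in its interior. Parameterize its boundary counterclockwise so that $\det(\gamma,\gamma')=1$. Then $\gamma$ has period $2\pi$, and
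$$
\gamma''=-q\gamma,\qquad q=\det(\gamma',\gamma'')>0.
$$
As in [9], the state is a curve in $\mathrm{SL}_2(\mathbb R)$, here the frame $(\gamma,\gamma')$, and a curvature serves as the control. If $h(\theta)$ is the support function and $\varrho(\theta)$ the radius of curvature, then
$$
dt=h\varrho\,d\theta,\qquad q\,dt=h^{-2}\,d\theta.
$$

We choose the origin by a degree argument, in the manner of Hersch [10].

**Lemma 2.1.** *The origin can be chosen so that $q_1=0$. If $K$ is centrally symmetric and the origin is its center, then $q_k=0$ for all odd $k$.*

*Proof.* The second assertion holds because $q$ then has period $\pi$. For the first, let $h_z$ be the support function relative to $z\in K$, and put $t_z(\theta)=\int_0^\theta h_z\varrho$. Then $t_z(2\pi)=2\pi$. For interior points $z$, define
$$
F(z)=\frac{\int_0^{2\pi}e^{it_z}h_z^{-2}\,d\theta}{\int_0^{2\pi}h_z^{-2}\,d\theta}.
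$$
Let $z$ tend to the boundary point $p$ with normal angle $\theta_p$. The function $h_p$ vanishes only at $\theta_p$, and $\int h_p^{-2}=\infty$. Hence the normalized weight concentrates at $\theta_p$, and $F$ extends continuously to $K$ with $F(p)=e^{it_p(\theta_p)}$.

As $\theta_p$ runs from $0$ to $2\pi$, the number $t_p(\theta_p)$ moves continuously from $0$ to $2\pi$. So $F$ has degree one on the boundary, and it has an interior zero. ∎

From now on the origin is chosen in this way. The inequality $q_0\le1$ is a form of the Blaschke–Santaló inequality, whose connection with Hill's equation is classical [7]. We need it with a remainder.

**Lemma 2.2.** *We have*
$$
q_0+\sum_{k\ne0}\frac{|q_k|^2}{k^2+1}\le1.
$$

*Proof.* The periodic problem $-y''=\Lambda qy$ has eigenvalues $0=\Lambda_0<\Lambda_1\le\Lambda_2<\Lambda_3\le\cdots$. Eigenfunctions for $\Lambda_{2i-1}$ and $\Lambda_{2i}$ have exactly $2i$ zeros in a period [1, Chapter 8]. The coordinates of $\gamma$ are independent eigenfunctions with two zeros each, so $\Lambda_1=\Lambda_2=1$. Therefore every smooth periodic complex function $y$ satisfies
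$$
\langle|y'|^2\rangle\ge\langle q|y|^2\rangle-|\langle qy\rangle|^2/q_0.
$$
Take $y=(1+w)e^{it}$, where $w$ is real with mean zero. Since $q_1=0$,
$$
|\langle qy\rangle|^2=|\langle qwe^{it}\rangle|^2\le q_0\langle qw^2\rangle.
$$
It follows that $1+\langle w^2+w'^2\rangle\ge q_0+2\langle qw\rangle$. Choose $w_k=q_k/(k^2+1)$ for $k\neq 0$. ∎

### 2.2 The Cost Functional

Let $S(s,t)$ be the area of the quadrilateral bounded by the rays from the origin through $\gamma(s)$ and $\gamma(t)$ and by the tangents at these points. For $s\le r\le t$, put
$$
Q(s,r,t)=2\int_s^t|x-r|\,q(x)\left|\int_r^x(y-r)^2q(y)\,dy\right|dx.
$$

**Lemma 2.3.** *For all $n$ larger than an absolute constant, if $s\le r\le t$ and $0<t-s\le3\alpha$, then the tangent turns by less than $\pi$ on $[s,t]$, and*
$$
2S(s,t)\le t-s+\int_s^t(x-r)^2q(x)\,dx+(1+C\alpha)\,Q(s,r,t).\tag{2.1}
$$

*Proof.* Put $y(x)=\det(\gamma(r),\gamma(x))$ and $\phi=y/y'$. Then
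$$
\phi(x)=x-r+\int_r^xq\phi^2.\tag{2.2}
$$
By Lemma 2.2, $q$ has mass at most $2\pi$ in a period. Since $|\phi|$ increases away from $r$, we get $|\phi(x)|\le|x-r|+2\pi\phi(x)^2$. By continuity, for large $n$ the function $\phi$ stays finite on $[s,t]$, and $\phi(x)=(1+O(\alpha))(x-r)$ there. In particular $y'>0$, so the tangent turns by less than $\pi$.

Substituting twice in (2.2) shows that $\phi(t)-\phi(s)$ is at most the right side of (2.1).

Let the tangents meet at $p=\gamma(s)+a\gamma'(s)=\gamma(t)-b\gamma'(t)$. Then $2S=a+b$. Since $\det(p,\gamma'(s))=\det(p,\gamma'(t))=1$, we have
$$
\gamma'(s)-\gamma'(t)=cp,\qquad c=\det(\gamma'(s),\gamma'(t))>0.
$$
Applying $\det(\gamma(r),\cdot)$ to the three expressions for $p$ gives
$$
y(s)+ay'(s)=y(t)-by'(t)=\frac{y'(s)-y'(t)}c.
$$
Hence
$$
a+b=\phi(t)-\phi(s)-\frac{(y'(s)-y'(t))^2}{c\,y'(s)y'(t)}\le\phi(t)-\phi(s).\qquad∎
$$

Suppose that $t(\tau)$ is increasing, that $t(\tau+2\pi)=t(\tau)+2\pi$, and that $t(\tau+\alpha)-t(\tau-\alpha)\le3\alpha$. For each $\tau$, the tangents at the parameters $t(\tau+(2i+1)\alpha)$ bound an $n$-gon. Averaging its area gives
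$$
R_n(K)\le\frac1\alpha\left\langle S\big(t(\tau-\alpha),t(\tau+\alpha)\big)\right\rangle.\tag{2.3}
$$

## 3. Explicit Disks

Reinhardt's disk is the envelope of a moving hexagon whose sides touch it at their midpoints. Such motions of $n$-gons were studied by Genin and Tabachnikov [6]. We construct motions that satisfy the midpoint condition up to a small error.

### 3.1 A Moving Polygon

Identify $\mathbb R^2$ with $\mathbb C$, and fix an integer $k\ge2$. Let $v(\tau)=\sum v_me^{im\tau}$ be a finite sum over $m\equiv1\pmod k$, with real coefficients. Let $P(\tau)$ be the polygon with vertices $v(\tau+(2i+1)\alpha)$. Its sides have midpoints and half-edge vectors
$$
\mu(\tau)=\frac{v(\tau+\alpha)+v(\tau-\alpha)}2,\qquad
\mathbf e(\tau)=\frac{v(\tau+\alpha)-v(\tau-\alpha)}2.
$$
Define
$$
H(m,m')=m\cos m\alpha\,\sin m'\alpha-m'\cos m'\alpha\,\sin m\alpha,\qquad G(m)=H(1,m).
$$
The equation $G(m)=0$ is the equation $\tan m\alpha=m\tan\alpha$, known from Gutkin's work on billiards [8]. The failure of the midpoint condition is measured by
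$$
D:=\det(\mu',\mathbf e)=\sum_{m<m'}v_mv_{m'}H(m,m')\sin(m'-m)\tau.\tag{3.1}
$$

**Lemma 3.1.** *Assume that $\det(\mathbf e,\mathbf e')>0$, and that $\arg\mathbf e$ increases by $2\pi$ over a period and by less than $\pi$ over each interval of length $2\alpha$. Put*
$$
\beta=D/\det(\mathbf e,\mathbf e'),\qquad\Gamma=\mu+\beta\mathbf e,
$$
*and assume that $\Gamma'\cdot\mathbf e>0$. Then $\Gamma$ bounds a smooth disk $K$, centrally symmetric if $k$ is even, and*
$$
(R_n(K)-\lambda_n)\operatorname{area}(K)\ge\frac n{\cos\alpha}\sum_mv_m^2\,G(m)\cos m\alpha-\frac{2\pi n}k\max|D|.\tag{3.2}
$$

*Proof.* The choice of $\beta$ gives $\det(\Gamma',\mathbf e)=0$. Thus $\Gamma$ is a regular closed curve of positive curvature whose tangent turns once, and each $P(\tau)$ is circumscribed about it. If $k$ is even, then $\Gamma(\tau+\pi)=-\Gamma(\tau)$.

We compare $P(\tau)$ with a critical polygon by the standard calibration argument for twist maps; see [16]. Let $T(s,t)$ be the area between the arc $\Gamma[s,t]$ and its end tangents. It is defined when the tangent turns by less than $\pi$. We have
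$$
\partial_tT=\tfrac12\ell(s,t)^2(\arg\mathbf e)'(t),
$$
where $\ell(s,t)$ is the distance from $\Gamma(t)$ to the intersection of the tangents. This distance decreases as $s$ increases. The analogous formula, with a minus sign, holds for $\partial_sT$.

Choose $u$ with $u'(t)=(\partial_tT)(t-2\alpha,t)$. For fixed $s$, the function $T(s,t)-u(t)$ is least at $t=s+2\alpha$. Thus
$$
T(s,t)\ge u(t)-u(s)+\kappa(s),\qquad \kappa(s):=T(s,s+2\alpha)-u(s+2\alpha)+u(s).
$$
Sum over consecutive contact points of a critical polygon. The terms in $u$ add up to the constant $u(2\pi)-u(0)$. For $P(\tau)$, equality holds in each term. Hence the critical area is at least
$$
\operatorname{area}(P(\tau))-n(\max\kappa-\min\kappa).
$$
The side at $s$ has endpoints $\Gamma-(1+\beta)\mathbf e$ and $\Gamma+(1-\beta)\mathbf e$, so
$$
\kappa'=\tfrac12\big((1+\beta)^2-(1-\beta)^2\big)\det(\mathbf e,\mathbf e')=2D.
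$$
By (3.1), $\kappa$ has period $2\pi/k$. Its oscillation is therefore at most $(2\pi/k)\max|D|$.

The mean area of $P(\tau)$ is $n\sum v_m^2\sin m\alpha\cos m\alpha$. The signed area enclosed by $\mu=\Gamma-\beta\mathbf e$ is
$$
\pi\sum_m mv_m^2\cos^2m\alpha=\operatorname{area}(K)+\frac12\int_0^{2\pi}\beta^2\det(\mathbf e,\mathbf e')\ge\operatorname{area}(K).
$$
Subtracting $\lambda_n$ times this signed area from the mean area gives (3.2). ∎

### 3.2 Four Fourier Modes

Assume that $G(2k+1)\ne0$. For real $\epsilon$, take
$$
v_1=1,\qquad v_{1+k}=-\epsilon G(k-1),\qquad v_{1-k}=\epsilon G(k+1),
$$
$$
v_{1+2k}=-v_{1-k}v_{1+k}\frac{H(1-k,1+k)}{G(2k+1)},
$$
and let all other coefficients vanish. Since $G$ is odd, four of the six terms of (3.1) cancel, leaving
$$
D=v_{1+2k}\big(v_{1+k}H(1+k,1+2k)\sin k\tau+v_{1-k}H(1-k,1+2k)\sin3k\tau\big).\tag{3.3}
$$
The addition formulas give
$$
H(1-k,1+k)=\sin2k\alpha-k\sin2\alpha,
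$$
$$
G(k-1)\cos(k+1)\alpha-G(k+1)\cos(k-1)\alpha=-2\sin\alpha\,\sin^2k\alpha.
$$
So the right side of (3.2) is at least
$$
-2n\epsilon^2\tan\alpha\,\sin^2k\alpha\;G(k-1)G(k+1)-\frac{n\,v_{1+2k}^2|G(2k+1)|}{\cos\alpha}-\frac{2\pi n}k\max|D|.\tag{3.4}
$$

**Proposition 3.2.** *Fix $j\ge1$ and $0<a<1$. For $n$ large, let $k=x_j/\alpha+d$ be an integer with $|d|\le1$. There is a smooth disk $K$, centrally symmetric if $k$ is even, with*
$$
R_n(K)\ge\lambda_n+\frac{a^2(1-d^2)}{2x_j^2}\,\alpha^4-C_{j,a}\,\alpha^5.
$$

*Proof.* Write $x=x_j$, and take $\epsilon=a\alpha/(2x^2\sin^2x)$. For bounded $y=m\alpha$, we have $G(m)=\sin y-y\cos y+O(\alpha^2)$. Hence
$$
G(k\pm1)=(d\pm1)\,\alpha x\sin x+O(\alpha^2),\qquad G(2k+1)=2x^3\cos^2x+O(\alpha).
$$
It follows that $v_{1\pm k}=O(\alpha^2)$, that $v_{1+2k}=O(\alpha^4)$, and that
$$
v_{1+k}+v_{1-k}=\frac{a\alpha^2}{x\sin x}+O(\alpha^3).
$$
By (3.3), $D=O(\alpha^5)$ and $D'=O(\alpha^4)$.

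Write $\mathbf e=i\sin\alpha\;e^{i\tau}(1+w)$, where
$$
w=\sum_{m\ne1}v_m\frac{\sin m\alpha}{\sin\alpha}e^{i(m-1)\tau}.
$$
Then $w=O(\alpha)$, $w'=O(1)$, $w''=O(1/\alpha)$, and
$$
(\arg\mathbf e)'=1+\operatorname{Im}w'+O(\alpha)=1+a\cos k\tau+O(\alpha).
$$
Thus $\det(\mathbf e,\mathbf e')\ge(1-a)\alpha^2/2$ for large $n$. Consequently $\beta=O(\alpha^3)$, $\beta'=O(\alpha^2)$, and $\Gamma'=ie^{i\tau}+O(\alpha)$. Lemma 3.1 applies, with $\operatorname{area}(K)=\pi+O(\alpha)$.

The first term of (3.4) is $\pi a^2(1-d^2)\alpha^4/(2x^2)+O(\alpha^5)$, and the other two are $O(\alpha^5)$. ∎

Letting $n\to\infty$ and then $a\to1$ proves the lower bounds in Theorems A and C. For the bound involving $w_n$, note that restricting the maximum to $j\le J$ changes it by at most $x_J^{-2}$.

The same disks supply a comparison needed in Section 7.

**Lemma 3.3.** *For every $n\ge3$, we have $R_n^{\rm sym}>\lambda_n$.*

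*Proof.* Fix $n$. For large integers $m$, the number $G(m)$ is nonzero. It equals $\pm\cos\alpha$ if $\cos m\alpha=0$, and otherwise it has the sign of $-\cos m\alpha$.

The numbers $\cos m\alpha$ for $m=1,3,\ldots,2n-1$ have sum zero, and the first is positive. So $G(k-1)G(k+1)<0$ for arbitrarily large even $k$. For large such $k$ we have $\sin k\alpha\ne0$, since otherwise $\cos(k-1)\alpha=\cos(k+1)\alpha\ne0$.

Fix one such $k$ and let $\epsilon\to0$. Lemma 3.1 applies, and (3.4) is a positive multiple of $\epsilon^2$ plus $O(\epsilon^3)$. ∎

## 4. The Resonant Frequencies

Put $x_0=0$ and $x_{-j}=-x_j$, so that $Z=\{x_j:j\in\mathbb Z\}$ is the set of real roots of $\tan x=x$. The rescaled curvature of a nearly worst disk will have its limiting spectrum in $Z$. This section finds the restrictions that positivity imposes on the amplitudes.

### 4.1 Additive Relations

The root $x_1$ is transcendental. Otherwise $e^{2ix_1}=(1+ix_1)/(1-ix_1)$ would contradict Lindemann's theorem. It follows that $x_1/\pi$ is irrational, since otherwise $x_1=\tan x_1$ would be algebraic.

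For $j\ge1$ we have $x_j=(j+\frac12)\pi-\varepsilon_j$, where $\varepsilon_j=\arctan(1/x_j)$ decreases with $j$, and
$$
\varepsilon_1=0.2189\ldots,\qquad\varepsilon_2=0.1287\ldots.
$$

**Lemma 4.1.**

1. *No sum of three or five nonzero roots vanishes.*
2. *If four roots have sum zero, they cancel in pairs.*
3. *The only roots in $x_1\mathbb Z$ are $0$ and $\pm x_1$. For $j\ge2$, there is at most one integer $m\ne0$ with $x_j+mx_1\in Z$, and it satisfies $|m|\ge7$.*

*Proof.* (1) Such a sum lies within $5\varepsilon_1<\pi/2$ of an odd multiple of $\pi/2$.

(2) For $y,z\in Z$, the addition formulas give
$$
(1+yz)\sin(z-y)=(z-y)\cos(z-y).\tag{4.1}
$$
If $z\ne y$, this forces $\sin(z-y)\ne0$. Replacing $y$ by $-y$, we see that a nonzero sum of two roots determines their product, and hence the unordered pair. This proves (2).

(3) Write $\xi=x_1$. Suppose that $y$, $y+m\xi$ and $y+m'\xi$ are roots, with integers $0<m<m'$. By (4.1),
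$$
1+y^2+m\xi y=F_m(\xi),\qquad1+y^2+m'\xi y=F_{m'}(\xi),
$$
where $F_m\in\mathbb Q(X)$ is
$$
F_m(X)=mX\,\frac{\operatorname{Re}(1+iX)^m}{\operatorname{Im}(1+iX)^m}=1+\frac{1-m^2}3X^2+O(X^4).
$$
Subtraction gives $y=Y(\xi)$, with
$$
Y(X)=\frac{F_m(X)-F_{m'}(X)}{(m-m')X}=-\frac{m+m'}3X+O(X^3).
$$
Since $\xi$ is transcendental, $1+Y^2+mXY=F_m$ holds identically. The coefficient of $X^2$ gives
$$
m^2-mm'+m'^2=3,
$$
so $(m,m')=(1,2)$. Applied to the triple $-\xi,0,l\xi$, this proves the first assertion.

Two roots in any other coset of $\xi\mathbb Z$ therefore have indices of absolute value at least $2$. Their difference is within $2\varepsilon_2<0.26$ of $\pi\mathbb Z$. For $1\le m\le6$, the distance from $m\xi$ to $\pi\mathbb Z$ is $m\varepsilon_1$ if $m$ is even and $\pi/2-m\varepsilon_1$ if $m$ is odd. These distances all exceed $0.43$. So the two roots differ by at least $7\xi$, and by the preceding paragraph there cannot be a third. ∎

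### 4.2 Admissible Amplitudes

In this subsection, trigonometric polynomials may have arbitrary real frequencies.

**Definition 4.2.** A sequence $(a_j)_{j\ge1}$ is *admissible* if there are complex numbers $b_j$, with $b_0=1$, $b_{-j}=\bar b_j$, and $a_j=2|b_j|$ for $j\ge1$, such that the linear functional
$$
\mathcal L(e^{ix_ju})=b_j,\qquad\mathcal L(e^{ixu})=0\quad(x\notin Z)
$$
is nonnegative on nonnegative trigonometric polynomials.

**Proposition 4.3.** *An admissible sequence satisfies $\sum a_j^2\le4/3$, $a_1\le1$, and*
$$
\sum_{j\ge2}\frac{a_j^2}{x_j^2}\le0.47\,\frac{1-a_1^2}{x_1^2}.\tag{4.2}
$$
*If the positive roots are linearly independent over $\mathbb Q$, then $\sum a_j\le1$.*

*Proof.* We begin with a moment inequality. Let $f=\sum_{0<|j|\le J}\bar b_je^{ix_ju}$, and let $\mathbb M$ denote the mean value on $\mathbb R$. On any given polynomial $\Pi$, we have $\mathcal L(\Pi)=\mathbb M((1+\tilde f)\Pi)$, where $\tilde f$ is the same sum with a sufficiently large cutoff. By Lemma 4.1(1) and (2),
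$$
0\le\mathcal L\big(f^2(1-f)^2\big)=\mathbb Mf^2+\mathbb Mf^4-2\mathbb M(\tilde ff^3)=\mathbb Mf^2-\mathbb Mf^4.
$$
With $s=\sum_{j\le J}a_j^2$, we have $\mathbb Mf^2=s/2$ and $\mathbb Mf^4=\frac34s^2-\frac38\sum_{j\le J}a_j^4$. Thus
$$
2s^2-\sum_{j\le J}a_j^4\le\tfrac43s.
$$
In particular $s\le4/3$. Let $J\to\infty$, and put $p=a_1^2$ and $r=\sum_{j\ge2}a_j^2$. Since $\sum a_j^4\le p^2+r^2$,
$$
(p+r)^2+2pr-\tfrac43(p+r)\le0.\tag{4.3}
$$

*Case 1: $p\le20/23$.* The left side of (4.3) is strictly convex in $r$. It is nonpositive at $r=0$, and it equals $p(20-23p)/9\ge0$ at $r=\frac43(1-p)$. Hence $r\le\frac43(1-p)$. Since $4x_1^2/(3x_2^2)<0.46$, inequality (4.2) follows.

*Case 2: $p>20/23$.* Translate $u$ so that $b_1=-a_1/2$. Fix $j\ge2$. Let $m$ be the integer of Lemma 4.1(3), and let $b'=\mathcal L(e^{i(x_j+mx_1)u})$. If there is no such integer, take $m=7$ and $b'=0$.

Positivity gives $|\mathcal L(\Pi e^{ix_ju})|\le\mathcal L(\Pi)$ for $\Pi\ge0$. Let $\Pi$ run through the Fejér kernels in the variable $x_1u-\theta$. By Lemma 4.1(3), the limit is
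$$
|b_j+b'e^{-im\theta}|\le1-a_1\cos\theta.
$$
In particular $\eta:=1-a_1\ge0$. The assumption on $p$ gives $\eta<0.068$. Eliminating $b'$ between the inequalities at $\theta$ and $-\theta$ yields
$$
|b_j|\,|\sin m\theta|\le\eta+\theta^2/2.
$$

Put $\theta_0=\pi/(2|m|)\le\pi/14$. If $\theta_0^2\le2\eta$, take $\theta=\theta_0$. Otherwise take $\theta=\sqrt{2\eta}$, or let $\theta\to0$ if $\eta=0$, and use $|\sin m\theta|\ge\theta/\theta_0$. Either choice gives $|b_j|^2\le\eta^2+2\eta\theta_0^2$. Therefore
$$
a_j^2\le0.68\,\eta\le0.36\,(1-a_1^2).
$$
Finally,
$$
\sum_{j\ge2}x_j^{-2}\le\pi^{-2}\sum_{j\ge2}(j+0.45)^{-2}\le\frac1{1.95\,\pi^2}<0.052.
$$
Since $0.36\cdot0.052\cdot x_1^2<0.38$, inequality (4.2) follows again.

If the roots are independent, apply $\mathcal L$ to products of Fejér kernels in the variables $x_ju-\theta_j$, for $j\le J$, where $b_je^{-i\theta_j}=-|b_j|$. The limit is $1-\sum_{j\le J}a_j\ge0$. ∎

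## 5. Compactness

We now show that every disk that is nearly as bad as the ellipse has its curvature concentrated near the resonant frequencies. No bound on the curvature is assumed. Put
$$
B(x)=\frac{\sin x-x\cos x}{x^3}=\frac14\int_{-1}^1(1-u^2)e^{ixu}\,du.
$$
The real zeros of $xB(x)$ are the points of $Z$, and they are simple.

### 5.1 Uniform Estimates

**Lemma 5.1.** *Let $n$ be large, and let $K$ be a smooth disk, normalized as in Section 2, with $R_n(K)\ge1+\alpha^2/3$. Then, for every $X\ge1$,*
$$
1-q_0\le C\alpha^2,\qquad\sum_{k\ne0}\frac{|q_k|^2}{k^2}\le C\alpha^2,\tag{5.1}
$$
$$
\sum_{|k|\alpha\le X}\operatorname{dist}(k,Z/\alpha)^2\,|q_k|^2\le C_X,\tag{5.2}
$$
$$
\sum_{|k|\alpha\le X}|q_k|^2\le CX.\tag{5.3}
$$

*Proof.* Define
$$
m(\tau)=\int_{-1}^1q(\tau+\alpha u)\,du,\qquad g(\tau)=\int_{-1}^1u\,q(\tau+\alpha u)\,du,
$$
$$
M(\tau)=\int_{-1}^1(1-u^2)\,q(\tau+\alpha u)\,du.
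$$
Integration by parts gives $M'=2g/\alpha$.

Apply (2.1) on $[\tau-\alpha,\tau+\alpha]$, taking $r$ to be the centroid $\tau+\alpha g/m$. Since $Q\le C\alpha^5m^2$, inequality (2.3) gives
$$
R_n(K)\le1+\frac{\alpha^2q_0}3-\frac{\alpha^2}2\langle g^2/m\rangle+C\alpha^4\langle m^2\rangle.
$$
Let $m_*=\max m$. Since $\langle m\rangle=2q_0\le2$, the hypothesis implies
$$
(1-q_0)+\langle g^2/m\rangle\le C\alpha^2m_*.\tag{5.4}
$$
By Cauchy–Schwarz, $\langle|g|\rangle\le C\alpha\sqrt{m_*}$. Hence
$$
\max M\le\langle M\rangle+\int_0^{2\pi}|M'|\le C+C\sqrt{m_*}.
$$
On the other hand,
$$
m(\tau)\le\tfrac43\big(M(\tau-\alpha/2)+M(\tau+\alpha/2)\big).
$$
Thus $m_*\le C+C\sqrt{m_*}$, and so $m_*\le C$.

Now (5.4) and Lemma 2.2 give (5.1). Also $\langle g^2\rangle\le C\alpha^2$, so $\langle M'^2\rangle\le C$. Since $M_k=4B(k\alpha)q_k$, this says that
$$
\sum_kk^2B(k\alpha)^2|q_k|^2\le C.
$$
The zeros of $xB(x)$ are simple, so (5.2) follows.

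Finally, average $q$ over intervals of radius $\alpha/X$. The resulting function has maximum at most $CX$ and mean at most $1$, so its mean square is at most $CX$. The Fourier multiplier of this average is at least $\sin1$ for $|k|\alpha\le X$. This proves (5.3). ∎

### 5.2 The Limit

Consider disks $K_n$ that satisfy the hypotheses of Lemma 5.1, along a sequence $n\to\infty$. We suppress the dependence of $q$ on $n$. Let $N_j=N_j(n)$ be an integer nearest to $x_j/\alpha$, with $N_{-j}=-N_j$.

Since $|q_k|\le1$, we may pass to a subsequence on which, for all $j,l\in\mathbb Z$,
$$
q_{N_j+l}\to c_{jl},\qquad N_j+l-\frac{x_j}\alpha\to\delta_{jl},\qquad\frac1{\alpha^2}\sum_{k\ne0}\frac{|q_k|^2}{k^2+1}\to\sigma.
$$
By (5.1), $c_{00}=1$, and $c_{0l}=0$ for $l\ne0$. By Fatou's lemma,
$$
\sigma_*:=\sum_{j\ne0}\sum_l\frac{|c_{jl}|^2}{x_j^2}\le\sigma<\infty.
$$

**Lemma 5.2.**

1. *If $k=k(n)$ and $k\alpha\to x\in\mathbb R\setminus Z$, then $q_k\to0$.*
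2. *If $F$ is continuous, $F(x)=O(x^{-2})$ at infinity, and $\alpha'/\alpha\to1$, then*
$$
\sum_kF(k\alpha')|q_k|^2\to\sum_{j,l}F(x_j)|c_{jl}|^2.
$$
3. *The series $A_j(s)=\sum_lc_{jl}e^{ils}$ converge absolutely. For each $s$, the sequence $a_j(s)=2|A_j(s)|$, $j\ge1$, is admissible.*

*Proof.* Statement (1) follows from (5.2).

Consider the indices $k$ with $|k|\alpha\le X$ whose distance from $Z/\alpha$ exceeds $L$. By (5.2) and Cauchy–Schwarz, sums over these indices satisfy
$$
\sum|q_k|^2\le C_XL^{-2},\qquad\sum|q_k|\le C_XL^{-1/2}.\tag{5.5}
$$
By (5.3) and a dyadic decomposition, the terms with $|k|\alpha>X$ contribute $O(1/X)$ to the sum in (2). A bounded number of terms remain. Letting $n$, then $L$, then $X\notin Z$ tend to infinity proves (2).

Absolute convergence in (3) also follows from (5.5). Fix $s$, and pass to a further subsequence on which $e^{iN_js}\to\omega_j$ for every $j$. Let $\chi\ge0$ be a Schwartz function whose transform $\hat\chi(x)=\int\chi(u)e^{ixu}\,du$ has compact support. By (5.5),
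$$
0\le\int\chi(u)\,q(s+\alpha u)\,du=\sum_kq_ke^{iks}\hat\chi(k\alpha)\longrightarrow\sum_j\omega_jA_j(s)\hat\chi(x_j).
$$
Fix one such function $\chi_0$ with integral $1$. For a trigonometric polynomial $\Pi\ge0$, take $\chi(u)=\Pi(u)\,\epsilon\chi_0(\epsilon u)$. Since $Z$ is closed and discrete, for small $\epsilon$ the number $\hat\chi(x_j)$ is the coefficient of $e^{-ix_ju}$ in $\Pi$, for every $j$. This proves admissibility, with $b_j=\omega_{-j}A_{-j}(s)$. ∎

## 6. Proof of the Main Theorems

### 6.1 The Limiting Cost

**Proposition 6.1.** *Along the subsequence of Section 5.2,*
$$
\limsup\frac{R_n(K_n)-\lambda_n}{\alpha^4}\le\sum_{j\ne0}\sum_l\frac{(1-\delta_{jl}^2)|c_{jl}|^2}{x_j^2}-\frac{\sigma-\sigma_*}3.\tag{6.1}
$$

*Proof.* We use (2.3) with slightly displaced contact points. Fix $J$ and $L$; error terms may depend on them. Let $\sum'$ denote the sum over $0<|j|\le J$ and $|l|\le L$. Define the real function
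$$
\psi(\tau)={\sum}'\psi_{jl}\,e^{i(N_j+l)\tau},\qquad\psi_{jl}=\frac{i\,\delta_{jl}\,c_{jl}\cos x_j}{\sin^2x_j}.
$$
Put $\tilde\psi(\tau)=\frac12(\psi(\tau-\alpha)+\psi(\tau+\alpha))$, and
$$
r(\tau)=\tau+\alpha^2\psi(\tau),\qquad t(\tau)=\tau+\alpha^2\tilde\psi(\tau).
$$
Both maps have derivative $1+O(\alpha)$. Apply (2.1) to $t(\tau-\alpha)\le r(\tau)\le t(\tau+\alpha)$, and substitute in (2.3). The first term of (2.1) contributes $1$.

*The term linear in $q$.* After interchanging the integrations, this term contributes $\langle qW\rangle$, where
$$
\begin{aligned}
W(t(\tau))&=\frac12\int_{-1}^1\big(r(\tau+\alpha u)-t(\tau)\big)^2du\\
&=\frac{\alpha^2}3+\alpha^3\int_{-1}^1u\,\psi(\tau+\alpha u)\,du+\frac{\alpha^4}2\int_{-1}^1\big(\psi(\tau+\alpha u)-\tilde\psi(\tau)\big)^2du.
\end{aligned}
$$
We have $\int_{-1}^1ue^{ixu}\,du=2ixB(x)$, and the derivative of $xB(x)$ at $x_j\ne0$ is $\cos x_j$. Replacing $\tau$ by $t(\tau)$ changes each phase by $O(\alpha)$. So $W=\alpha^2/3+\alpha^4(U_1+U_2+o(1))$ uniformly, where
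$$
U_1(t)={\sum}'2i\,\delta_{jl}\cos x_j\;\psi_{jl}\,e^{i(N_j+l)t},\qquad
U_2(t)=\frac12\int_{-1}^1\big(\psi(t+\alpha u)-\tilde\psi(t)\big)^2du.
$$
The error contributes $o(\alpha^4)$, because $q>0$ and $q_0\le1$. Since $\cot^2x_j=x_j^{-2}$,
$$
\langle qU_1\rangle\to-2{\sum}'\delta_{jl}^2|c_{jl}|^2/x_j^2.
$$

The frequencies of $U_2$ have the form $k=N_j+l+N_{j'}+l'$. If $j'\ne-j$, then $x_j+x_{j'}\notin Z$ by Lemma 4.1(1), so $q_k\to0$. If $j'=-j$, then $q_k\to c_{0,l+l'}$. Thus only the mean of $U_2$ survives. Since
$$
\frac12\int_{-1}^1|e^{ix_ju}-\cos x_j|^2\,du=\sin^2x_j,
$$
we obtain $\langle qU_2\rangle\to\sum'\delta_{jl}^2|c_{jl}|^2/x_j^2$.

Lemma 2.2 gives $q_0\le1-\alpha^2(\sigma+o(1))$. Altogether,
$$
\langle qW\rangle\le\frac{\alpha^2}3-\alpha^4\left(\frac\sigma3+{\sum}'\frac{\delta_{jl}^2|c_{jl}|^2}{x_j^2}\right)+o(\alpha^4).\tag{6.2}
$$

*The term quadratic in $q$.* Each interval $[t(\tau-\alpha),t(\tau+\alpha)]$ lies in $[r(\tau)-\alpha',r(\tau)+\alpha']$, for a single $\alpha'=\alpha+O(\alpha^2)$. The function $Q$ is nonnegative and increases with the interval. After changing variables from $\tau$ to $r$, its contribution is at most
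$$
\frac{1+O(\alpha)}{2\alpha}\big\langle Q(r-\alpha',r,r+\alpha')\big\rangle=(1+O(\alpha))\,\alpha^4\sum_k\Phi(k\alpha')|q_k|^2.
$$
Here, by Parseval's identity and integration by parts,
$$
\begin{aligned}
\Phi(x)&=2\int_0^1\!\!\int_0^zzy^2\cos\big(x(z-y)\big)\,dy\,dz\\
&=\frac16\int_0^1(3-8u+6u^2-u^4)\cos xu\,du=\frac4{x^2}\left(\frac13-B(x)\right).
\end{aligned}
$$
Thus $\Phi(0)=2/15$, and $\Phi(x_j)=4/(3x_j^2)$ for $j\ne0$. By Lemma 5.2(2), the contribution is at most
$$
\alpha^4\left(\frac2{15}+\frac43\sigma_*\right)+o(\alpha^4).\tag{6.3}
$$

Add $1$, (6.2) and (6.3), and subtract $\lambda_n$. Letting $n\to\infty$ and then $J,L\to\infty$ gives (6.1). ∎

### 6.2 The Worst Ratio

We first reduce to smooth disks. Given a convex disk $K$, choose a smooth disk $K'\subseteq K$ such that $K$ lies in a homothetic copy of $K'$ with ratio $1+n^{-5}$ and center in $K'$. If $K$ is centrally symmetric, choose $K'$ centrally symmetric as well. Then $R_n(K')=R_n(K)+O(n^{-5})$.

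*Proof of Theorem A and of the formulas in Theorem C.* Let $K_n$ be smooth disks whose ratios are within $o(\alpha^4)$ of the maximum in their class. That maximum is at least $\lambda_n$, so Section 5 applies. It suffices to prove each assertion along a subsequence of any given sequence of $n$.

In the general class, assume that $d_n\to d$. In the symmetric class, assume first that $d_n^{\rm sym}\to d\le0.7$. In both cases $1-d^2\ge0.51$. Also $|\delta_{1l}|\ge d$ whenever $c_{1l}\ne0$; in the symmetric case this uses $q_k=0$ for odd $k$.

By Parseval's identity, $\sum_l|c_{\pm j,l}|^2=\langle a_j^2\rangle/4$. By Lemma 5.2(3) and (4.2), the right side of (6.1) is at most
$$
\frac12\left\langle\frac{(1-d^2)a_1^2}{x_1^2}+\sum_{j\ge2}\frac{a_j^2}{x_j^2}\right\rangle
\le\frac{1-d^2}{2x_1^2}-\frac{0.04}{2x_1^2}\langle1-a_1^2\rangle.\tag{6.4}
$$
Since $a_1\le1$, this matches the lower bound from Proposition 3.2. Theorem A and its symmetric analogue follow.

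For an arbitrary sequence of $n$ in the symmetric class, assume that $w_n\to w$. For $j\neq 0$, each nonzero $c_{jl}$ has $(1-\delta_{jl}^2)/x_j^2\le w$. So the right side of (6.1) is at most $\frac w2\langle\sum a_j^2\rangle$. Proposition 4.3 bounds this by $2w/3$, and by $w/2$ under linear independence. ∎

### 6.3 The Worst Disks

*Proof of Theorem B and of its symmetric analogue.* Assume first that the disks are smooth. The lower bound forces equality throughout (6.1) and (6.4). Hence $\sigma=\sigma_*$ and $a_1\equiv1$. By (4.2), $a_j\equiv0$ for $j\ge2$. Moreover, $c_{1l}=0$ unless $|\delta_{1l}|=d$.

There are at most two such indices $l$. A sum of two distinct exponentials has constant modulus only if one coefficient vanishes. So exactly one $c_{1l}$ is nonzero, and it has modulus $1/2$.

Put $k=N_1+l$, which is even in the symmetric case. Shift $t$ so that $q_k>0$. Write $q=q_0+p'$, where $p$ has mean zero. The equality $\sigma=\sigma_*$ gives
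$$
\|p-k^{-1}\sin kt\|_{L^2}=o(\alpha).\tag{6.5}
$$

It remains to integrate the state equation. Put $\zeta=\gamma'+p\gamma$. Then $\det(\gamma,\zeta)=1$, and
$$
\gamma'=\zeta-p\gamma,\qquad\zeta'=-\gamma+p\zeta+(1-q_0-p^2)\gamma.
$$
Apply an element of $\mathrm{SL}_2(\mathbb R)$ so that $\gamma(0)=1$ and $\zeta(0)=i$. The $L^1$ norms of $p$ and $1-q_0-p^2$ are $O(\alpha)$ and $O(\alpha^2)$. By Gronwall's inequality,
$$
(\gamma,\zeta)=(e^{it},ie^{it})+O(\alpha)
$$
on $[0,2\pi]$.

Substitute this estimate into the variation of constants formula. Up to $O(\alpha^2)$, the error is an integral of $p$ against a fixed smooth kernel. The term $k^{-1}\sin kt$ contributes $O(\alpha^2)$ after integration by parts, and the rest contributes $o(\alpha)$ by (6.5). So the error is uniformly $o(\alpha)$.

Write $\gamma=\rho e^{i\theta}$. Then $\rho=1+o(\alpha)$, $\theta=t+o(\alpha)$, and $d\theta/dt=\rho^{-2}$. Consequently
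$$
\frac{d\rho}{d\theta}=\rho\,(\gamma\cdot\zeta)-\rho^3p=-k^{-1}\sin k\theta+o(\alpha)\quad\text{in }L^2.
$$
This is the required estimate.

For arbitrary disks, apply the result to the approximations $K_n'$ of Section 6.2, and use the same affine maps for $K_n$. The two radial functions differ uniformly by $O(n^{-5})$. Their derivatives have uniformly bounded variation, because their reciprocals are support functions close to $1$. Integration by parts then bounds their $H^1$ distance by $O(n^{-5/2})$. ∎

## 7. Straight Edges

For centrally symmetric disks and $n=6$, Mahler found that the Euler–Lagrange equation admits only ellipses when the convexity constraint is ignored [14]. We show for every $n$ that a strictly convex worst disk would have the same ratio as an ellipse. No smoothness is assumed.

*Proof of Theorem D.* Suppose that a worst disk $K$ is strictly convex, and put $R=R_n(K)$. We prove that $R=\lambda_n$, contrary to Lemma 3.3.

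Place the origin in the interior of $K$, at the center in the symmetric case. The support function $h$ is $C^1$, and each normal angle $\theta$ has a unique contact point $z(\theta)$. A critical polygon has exactly $n$ sides, since otherwise a vertex could be cut off. Hence the critical polygons form a compact set $\mathcal P$ on which side lengths are bounded above and away from zero. Varying the normal of one side shows that it touches $K$ at its midpoint.

*Step 1: a multiplier rule.* Let $f$ be continuous on $\partial K$, and even in the symmetric case. Let $K_\epsilon$ be the convex hull of the points $(1+\epsilon f(z))z$. By uniqueness of the contact points, its support function is
$$
h(\theta)\big(1+\epsilon f(z(\theta))\big)+o(\epsilon),
$$
uniformly in $\theta$. Therefore
$$
\operatorname{area}(K_\epsilon)=\operatorname{area}(K)+\epsilon\int_{\partial K}fh\,ds+o(\epsilon).
$$

For $P\in\mathcal P$, let $\ell_i$, $h_i$ and $z_i$ be its side lengths, support numbers and contact points. As $\epsilon\downarrow0$, critical polygons of $K_\epsilon$ converge along a subsequence to some $P\in\mathcal P$. Compare them with the polygons circumscribed about $K$ that have the same normals. Their areas are at least
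$$
R\operatorname{area}(K)+\epsilon\sum_i\ell_ih_if(z_i)+o(\epsilon).
$$
Since $K$ is a worst disk,
$$
\min_{P\in\mathcal P}\sum_i\ell_ih_if(z_i)\le R\int_{\partial K}fh\,ds.
$$
By the Hahn–Banach theorem, there is a probability measure $\nu$ on $\mathcal P$ with
$$
\int\sum_i\ell_ih_i\,\delta_{z_i}\,d\nu=Rh\,ds.
$$
In the symmetric case, this holds first on even functions. It holds on all functions after $\nu$ is averaged under $P\mapsto-P$.

The corners of $K$ are countable, so $\nu$-almost every polygon touches none of them. We may thus divide by $h$ and obtain
$$
\int\sum_i\ell_i\,\delta_{z_i}\,d\nu=R\,ds.\tag{7.1}
$$

*Step 2: contact points alternate.* This is Dowker's exchange argument [2]. Take two critical polygons that touch no corner and share no contact point. Lift their normal angles to increasing sequences $\theta_i$ and $\theta_i'$, each advancing by $2\pi$ in $n$ steps.

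If the sequences do not alternate, then after a shift of indices $\theta_i-\theta_i'$ takes both signs. The sequences $\min(\theta_i,\theta_i')$ and $\max(\theta_i,\theta_i')$ define two new circumscribed $n$-gons.

Let $\Omega(s,t)$ be the region between $K$ and its support lines with normal angles $s$ and $t$. At each sign change there are angles $s<s'<t'<t$ such that the regions $\Omega(s,t)$ and $\Omega(s',t')$ are replaced by $\Omega(s,t')$ and $\Omega(s',t)$. The new regions intersect in $\Omega(s',t')$. Their union lies in $\Omega(s,t)$ and misses a neighborhood of its outer vertex. So the sum of the two polygon areas strictly decreases, which is impossible.

*Step 3: the Euler–Lagrange equation.* By (7.1), the measure
$$
d\tau=2\alpha\int\sum_i\delta_{z_i}\,d\nu
$$
is comparable to arclength. Its total mass is $2\pi$. Let $\mu(\tau)$ be the corresponding Lipschitz parameterization of $\partial K$.

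By Step 2, consecutive contact points of $\nu$-almost every polygon are exactly $2\alpha$ apart in $\tau$. Such a polygon is thus determined by any one of its contact points. Equation (7.1) now says that, for almost every $\tau$, the side with midpoint $\mu(\tau)$ has edge vector $2\alpha R\,\mu'(\tau)$. Adjacent sides share a vertex, so
$$
\mu(\tau+\alpha)-\mu(\tau-\alpha)=\alpha R\,\big(\mu'(\tau+\alpha)+\mu'(\tau-\alpha)\big)
$$
almost everywhere.

Let $y$ be a coordinate of $\mu$. Taking first Fourier coefficients gives
$$
(\sin\alpha-\alpha R\cos\alpha)\,y_1=0.
$$
By convexity, $y-\langle y\rangle$ changes sign exactly twice. Some combination of $1$, $\cos\tau$ and $\sin\tau$ has the same sign pattern, so $y_1\ne0$. Hence $R=\tan\alpha/\alpha=\lambda_n$. ∎

## 8. Research Problems

1. Theorem B gives approximate $k$-fold symmetry. For large $n$, does a worst disk have exact $k$-fold symmetry and exactly $k$ straight edges?
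2. Does every admissible sequence satisfy $\sum a_j^2\le1$? This would replace $\frac23$ by $\frac12$ in Theorem C without assuming linear independence.
3. Does every worst disk, for every $n$, have only finitely many straight edges? For centrally symmetric disks and $n=6$, this is the main theorem of [9].
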